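\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,mathtools,fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\BOX}{\mathrm{Box}}
\newcommand{\CUBE}{\mathrm{Cube}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{observation}[theorem]{Observation}

\title{Lower Bounds on the Discrepancy\\of Cubes and Other Homothetic Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical lower bounds of discrepancy theory use axis-parallel boxes of all aspect ratios. We show that they persist when the test sets are the translated and scaled copies of a single polytope, convex or not. Our tools are facet-functions and lineality spaces, with which Hertrich, Basu, Di Summa, and Skutella~\cite{HBDS} analyzed ReLU networks. We obtain the tight order $\log N$ for every convex polygon, and bounds beyond Roth's for every polytope in higher dimensions. For cubes we prove more: the cube discrepancy and the box discrepancy of each individual point set agree up to a factor depending only on the dimension. Ruzsa showed this in the plane in 1993, and we settle the problem in all remaining dimensions. We also remove the genericity assumption from Nikolov's lower bound on the combinatorial discrepancy of polytopes.
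\end{abstract}

\section{Introduction}

How evenly can $N$ points be spread over the unit cube? Discrepancy theory makes this question precise by fixing a family of test sets and comparing the number of points in each set with $N$ times its volume. The answer controls the error of quasi-Monte Carlo integration, and it depends strongly on the family~\cite{BC,Mat}.

The most studied family consists of the axis-parallel boxes. The lower bound proofs for boxes collect a small contribution from each of many aspect ratios. It is therefore natural to ask whether this variety of shapes is needed. Could points be distributed more evenly with respect to one fixed polytope, which may be moved and scaled but neither rotated nor stretched? We answer this question with a polyhedral technique from the theory of neural networks. Stating the results requires some terminology.

\subsection{Notation and Definitions}

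Let $[n]\coloneqq\{1,\dots,n\}$ and $\Omega\coloneqq[0,1)^n$. A \emph{box} is a set $\prod_{i\in[n]}[a_i,b_i)$, and a \emph{cube} is a box with equal side lengths. We denote these two families by $\BOX$ and $\CUBE$. By a \emph{polytope} $B\subseteq\R^n$ we mean a nonempty finite union of $n$-dimensional convex polytopes. Its \emph{homothets} form the family
\[
\Hom(B)\coloneqq\{y+\lambda B\mid y\in\R^n,\ \lambda>0\}.
\]

All measures in this paper, other than volume, are finite signed Borel measures. We write $\norm{\cdot}$ for the total variation norm, $\norm{\cdot}_1$ for the $L^1$-norm, and $\delta_x$ for the unit mass at $x$. For a measure $\nu$ on $\Omega$ and a family of sets $\mathcal A$, let
\[
D(\nu,\mathcal A)\coloneqq\sup\{\abs{\nu(A)}\mid A\in\mathcal A,\ A\subseteq\Omega\}.
\]
An $N$-point set $P\subseteq\Omega$ defines the measure $\nu_P(A)\coloneqq\abs{P\cap A}-N\vol(A)$. Its \emph{discrepancy} is $D(\nu_P,\mathcal A)$, and $D(N,\mathcal A)$ denotes the infimum of this quantity over all $N$-point sets. Only test sets inside $\Omega$ are admitted, so our lower bounds also hold if sets may be clipped at the boundary or wrapped around the torus.

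The \emph{combinatorial discrepancy} of $\mathcal A$ is
\[
\disc(N,\mathcal A)\coloneqq\max_{P\subseteq\R^n,\,\abs P=N}\ \min_{\chi\colon P\to\{\pm1\}}\ \max_{A\in\mathcal A}\ \Big\lvert\sum_{p\in P\cap A}\chi(p)\Big\rvert .
\]

\subsection{Lower Bounds for Boxes}

Roth~\cite{Roth} proved that $D(N,\BOX)$ is at least of order $(\log N)^{(n-1)/2}$. We take the following later results as our benchmark.

\begin{theorem}\label{thm:known}
For each $n\ge2$ there are $c_n,\eta_n>0$ such that the following hold for all $N\ge2$.
\begin{enumerate}
\item[(i)] If $n=2$, then $D(N,\BOX)\ge c_2\log N$ \textup{(Schmidt~\cite{Schmidt})}.
\item[(ii)] If $n\ge3$, then $D(N,\BOX)\ge c_n(\log N)^{(n-1)/2+\eta_n}$ \textup{(Bilyk, Lacey, and Vagharshakyan~\cite{BLV})}.
\item[(iii)] $\disc(N,\BOX)\ge c_n(\log N)^{n-1}$ \textup{(Matou\v sek, Nikolov, and Talwar~\cite{MNT})}.
\end{enumerate}
\end{theorem}

\subsection{The Problem of a Single Shape}

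The first shape to consider is the cube. Tiling a thin box takes many cubes, so it is not clear that cubes detect the irregularities that boxes do. Hal\'asz nevertheless extended Schmidt's bound to squares; see~\cite{BC}. Answering a question of Laczkovich, Ruzsa~\cite{Ruzsa} then proved the planar case of a much stronger statement.

\begin{problem}\label{prob:cubes}
Is there, for every $n$, a constant $C_n$ such that $D(\nu_P,\BOX)\le C_nD(\nu_P,\CUBE)$ for every finite set $P\subseteq\Omega$?
\end{problem}

Drmota~\cite{Drmota} established an $L^2$-analogue on the torus in all dimensions. To our knowledge, Problem~\ref{prob:cubes} itself has remained open for every $n\ge3$.

The facets of a general polytope need not be axis-parallel, so one cannot expect a comparison with boxes for each individual point set. The question becomes one about optimal point sets.

\begin{problem}\label{prob:polytopes}
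Do the bounds of Theorem~\ref{thm:known} hold with $\Hom(B)$ in place of $\BOX$, for every polytope $B$?
\end{problem}

The strongest earlier results we know are the following. Beck~\cite{Beck} proved a lower bound of order $(\log N)^{1/2}$ for every planar convex body. Drmota~\cite{Drmota} obtained Roth's exponent $(n-1)/2$ for \emph{simple} convex polytopes. Both proofs estimate an $L^2$-average and stop short of (i) and (ii). Nikolov~\cite{Nikolov} proved (iii) for convex polytopes that satisfy a genericity condition.

\subsection{Contribution and Outline}

We answer both problems affirmatively. Section~\ref{sec:facets} solves Problem~\ref{prob:polytopes} by two reductions.

\begin{theorem}\label{thm:polytopes}
For every $n\ge1$ there are $c_n',\gamma_n>0$ with the following property. For every polytope $B\subseteq\R^n$ and all sufficiently large $N$,
\[
D(N,\Hom(B))\ \ge\ c_n'\max_{1\le M\le N^{\gamma_n}}D(M,\BOX).
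\]
\end{theorem}

\begin{theorem}\label{thm:comb}
For every polytope $B\subseteq\R^n$ and every $N$, we have $\disc(N,\Hom(B))\ge3^{-n}\disc(N,\BOX)$.
\end{theorem}

Thus all three parts of Theorem~\ref{thm:known} carry over, and so does any improvement of their exponents. In particular, $D(N,\Hom(B))$ has order exactly $\log N$ for every convex polygon; the matching upper bound is due to Chen and Travaglini~\cite{CT}.

The key idea comes from Hertrich, Basu, Di Summa, and Skutella~\cite[Section~3]{HBDS}. They show that certain piecewise linear functions are not sums of functions with nontrivial lineality spaces. To do so, they record the jump of a function across a hyperplane, regard this \emph{facet-function} as a piecewise constant function in one dimension less, and apply induction. We turn this obstruction into a construction. A signed average of homothets can imitate the passage to one facet-function, at the cost of a factor three in total weight. After $n$ such steps it imitates a box.

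Section~\ref{sec:cubes} solves Problem~\ref{prob:cubes}, in fact for arbitrary measures.

\begin{theorem}\label{thm:cubes}
For every $n\ge1$ there is a constant $C_n$ such that every measure $\nu$ on $\Omega$ satisfies
\[
D(\nu,\CUBE)\ \le\ D(\nu,\BOX)\ \le\ C_n\,D(\nu,\CUBE).
\]
\end{theorem}

Here the induction runs over approximate lineality spaces: averaging over dilations about a vertex smooths every other vertex in an additional direction. Section~\ref{sec:future} lists what remains open.

\subsection{Further Related Work}

\paragraph{Facet-functions and flags} Koutschan, Ponomarchuk, and Schicho~\cite{KPS} iterate the construction of~\cite{HBDS} along flags of affine subspaces to determine the minimal arity of a piecewise linear function. Such flags also appear in the work of Brunck et al.~\cite{Brunck} on networks with two hidden layers. Signed sums over flags are much older in the theory of equidecomposability, where they are known as Hadwiger invariants; see~\cite{LL}. Calculating with polyhedra modulo those that contain lines is standard in lattice point counting~\cite{Barvinok}.

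\paragraph{Averaging over dilations} The lower bounds in~\cite{Beck,Drmota}, and the later planar results of Brandolini and Travaglini~\cite{BT}, average over dilations to prevent cancellation in a Fourier transform. Nikolov~\cite{Nikolov} estimates the Fourier coefficients of a polytope along a chain of faces. Dilations and chains of faces play similar roles in our proofs. We work with measures of bounded total variation instead of orthogonality, which gives access to the supremum norm.

\section{Imitating Boxes via Facet-Functions}\label{sec:facets}

This section proves Theorems~\ref{thm:polytopes} and~\ref{thm:comb}. The facet-functions of a nonconvex polytope can take both signs, so the induction needs a class that is larger than the indicator functions. A \emph{step function} on $\R^n$ is an integer linear combination of indicator functions of convex polytopes of any dimension. We give the one-point space $\R^0$ volume one; a step function on it is an integer.

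For a step function $f$ and a compactly supported measure $m$ on $\R^n\times(0,\infty)$, define
\[
T_fm(x)\coloneqq\int f\Big(\frac{x-y}{\lambda}\Big)\,dm(y,\lambda).
\]
If $f=\one_B$, this is a signed average of homothets of $B$ with total weight $\norm m$. A \emph{window} is the image of a box under a rigid motion. Its \emph{sub-boxes} are the images, under the same motion, of the boxes contained in that box.

\begin{proposition}\label{prop:window}
For every $n\ge0$ there is an $\alpha_n\ge0$ such that the following holds. Let $f$ be a step function on $\R^n$ with $\int f\ne0$. Then there is an $R>0$ such that, for all sufficiently small $\varepsilon>0$, the ball of radius $R$ about the origin contains a window $W$ with these two properties:
\begin{enumerate}
\item[(i)] $\vol(W)\ge\varepsilon^{\alpha_n}$;
\item[(ii)] for every sub-box $Q$ of $W$ there is a measure $m$, supported where $\abs y+\lambda\le R$, with
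\[
\norm m\le3^n\qquad\text{and}\qquad\norm{\one_Q-T_fm}_1\le\varepsilon\vol(W).
\]
\end{enumerate}
\end{proposition}

We first derive the two theorems. In both cases, a random placement turns a small $L^1$-error into a small error on the point set.

\begin{proof}[Proof of Theorem~\ref{thm:polytopes}]
Let $\gamma=\gamma_n\coloneqq1/(2+2(n+1)\alpha_n)$. Fix an $N$-point set $P\subseteq\Omega$ and an integer $1\le M\le N^\gamma$, and write $\Delta\coloneqq D(\nu_P,\Hom(B))$. For large $N$, some homothet of volume $1/(2N)$ lies in $\Omega$, so $\Delta\ge1/2$.

Apply Proposition~\ref{prop:window} to $f=\one_B$ with $\varepsilon\coloneqq N^{-(n+1)\gamma}$. Let $\Phi$ be an affine bijection that maps $\Omega$ onto $W$ and boxes in $\Omega$ to sub-boxes. For $j\in[M]^n$, put $A_j\coloneqq\prod_i[0,j_i/M)$ and $Q_j\coloneqq\Phi(A_j)$, and let $m_j$ be the measure provided for $Q_j$. The total error
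\[
E\coloneqq\sum_{j\in[M]^n}\abs{\one_{Q_j}-T_fm_j}
\]
satisfies $\norm E_1\le M^n\varepsilon\vol(W)$.

Define $\theta>0$ by $N\theta^n\vol(W)=M$. Then
\[
\theta^n\le N^{\gamma-1+(n+1)\gamma\alpha_n}=N^{-1/2}
\qquad\text{and}\qquad
N\theta^n\norm E_1\le M^{n+1}\varepsilon\le1 .
\]
Choose $u\in[1/4,3/4]^n$ uniformly at random. By the first estimate, if $N$ is large, then $\Omega$ contains $u+\theta W$ and every set $u+\theta(y+\lambda B)$ with $\abs y+\lambda\le R$. By the second, the expectation of $\sum_{p\in P}E((p-u)/\theta)$ is at most $2^n$. Fix a $u$ for which this sum is at most $2^n$. For every $j$, Fubini's theorem gives
\[
\abs{\nu_P(u+\theta Q_j)}\le\Big\lvert\int\nu_P\big(u+\theta(y+\lambda B)\big)\,dm_j(y,\lambda)\Big\rvert+2^n+1\le3^n\Delta+2^n+1\eqqcolon\Delta'.
\]

Let $P'\coloneqq\{x\in\Omega\mid u+\theta\Phi(x)\in P\}$. We have shown that $\abs{P'\cap A_j}$ differs from $M\vol(A_j)$ by at most $\Delta'$. Any box $\prod_i[0,b_i)\subseteq\Omega$ lies between two such grid boxes, the smaller one possibly empty, whose volumes differ by at most $n/M$. Its error is therefore at most $\Delta'+n$.

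Since $\Omega$ is one of the $A_j$, adding or deleting at most $\Delta'$ points turns $P'$ into an $M$-point set. Finally, every box is a signed sum of $2^n$ boxes anchored at the origin. Hence $D(M,\BOX)\le2^n(2\Delta'+n)$. As $\Delta\ge1/2$, this is at most $\Delta/c_n'$ for a constant $c_n'$ depending only on $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comb}]
Let $P$ attain $\disc(N,\BOX)$, and apply Proposition~\ref{prop:window} to $f=\one_B$ with a small $\varepsilon$. Divide $W$ into a grid of $N^n$ congruent cells, indexed by $[N]^n$. For $p\in P$, let $r_i(p)$ be the rank of $p_i$ among the distinct $i$-th coordinates in $P$. Choose $p'$ uniformly at random in the cell with index $r(p)$.

Every nonempty subset of $P$ cut out by a box has the form $\{p\mid p'\in Q\}$, where $Q$ is one of the at most $N^{2n}$ sub-boxes made of cells. Let $m_Q$ be the corresponding measures, and put $E\coloneqq\sum_Q\abs{\one_Q-T_fm_Q}$. Different points use different cells, so the expectation of $\sum_pE(p')$ is at most $N^n\norm E_1/\vol(W)\le N^{3n}\varepsilon$. Fix points $p'$ that meet this bound.

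Color these points so that every homothet of $B$ has imbalance at most $\disc(N,\Hom(B))$. Integrating against $m_Q$ shows that each $Q$ has imbalance at most $3^n\disc(N,\Hom(B))+N^{3n}\varepsilon$. This is thus an upper bound on $\disc(N,\BOX)$, and we let $\varepsilon\to0$.
\end{proof}

It remains to prove Proposition~\ref{prop:window}. The following notion is the one from~\cite{HBDS}, restricted to a single hyperplane.

\begin{definition}
Let $f$ be a step function and let $H=\{x\mid u_H^Tx=b_H\}$ be a hyperplane with a chosen unit normal $u_H$. The \emph{facet-function} of $f$ on $H$ is
\[
\psi_H(z)\coloneqq\lim_{t\downarrow0}\big(f(z+tu_H)-f(z-tu_H)\big),\qquad z\in H.
\]
\end{definition}

For the indicator function of a full-dimensional convex polytope, $\psi_H$ is almost everywhere either zero or, up to sign, the indicator function of a facet. Lower-dimensional polytopes contribute zero almost everywhere. By linearity, we may treat $\psi_H$ as a step function on $H$, and it is nonzero for only finitely many $H$. Writing $\vol_H$ for volume on $H$, the divergence theorem gives the distributional gradient
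\begin{equation}\label{eq:gradient}
\nabla f=\sum_Hu_H\,\psi_H\,\vol_H .
\end{equation}

The induction in~\cite{HBDS} follows the set on which the facet-function is nonzero. We have to follow its integral.

\begin{lemma}\label{lem:facet}
Let $n\ge1$ and let $f$ be a step function with $\int f\ne0$. After a rigid motion, the facet-function $\psi$ on $\{x_n=0\}$ satisfies $\int\psi\ne0$. Moreover,
\[
\partial_nf=\psi\otimes\delta_0+\kappa,
\]
where $\kappa$ is a compactly supported measure with $\abs\kappa(\{z\mid\abs{z_n}\le\tau\})=O(\tau)$ as $\tau\to0$.
\end{lemma}

\begin{proof}
Pairing \eqref{eq:gradient} with the vector field $x\mapsto x$ yields $n\int f=-\sum_Hb_H\int_H\psi_H$. So one of the integrals on the right is nonzero, and we move its hyperplane to $\{x_n=0\}$ with normal $e_n$. By \eqref{eq:gradient}, $\kappa$ is a finite sum of bounded densities on bounded pieces of other hyperplanes. Each such piece meets the slab $\abs{z_n}\le\tau$ in a set of $(n-1)$-dimensional volume $O(\tau)$.
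\end{proof}

From now on, $f$, $\psi$, and $\kappa$ are as in this lemma. Implied constants may depend on $f$, but not on the small parameters. Translations along $\{x_n=0\}$ and dilations about the origin preserve this hyperplane. The next lemma says that averaging over them smooths out all other facets.

\begin{lemma}\label{lem:average}
Let $0<\tau<1$. Let $p$ be a smooth, compactly supported function on $\R^{n-1}\times(0,\infty)$ with $\norm p_1=O(1)$, $\norm{\nabla p}_1=O(\tau^{-1})$, and support within distance $O(1)$ of the origin. Then
\[
F(x)\coloneqq\int f\Big(\frac{x-(y,0)}\lambda\Big)\,p(y,\lambda)\,dy\,d\lambda
\]
satisfies
\[
\partial_nF=(T_\psi p)\otimes\delta_0+g+\zeta .
\]
Here $\zeta$ is a measure with $\norm\zeta=O(\tau)$, and $g$ is a smooth function with $\norm g_1=O(1)$, $\norm{\nabla g}_1=O(\tau^{-2})$, and support within distance $O(1)$ of the origin.
\end{lemma}

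\begin{proof}
Put $q(y,\lambda)\coloneqq\lambda^{n-1}p(y,\lambda)$ and $A_z(y,\lambda)\coloneqq(y,0)+\lambda z$. For a smooth test function $\varphi$, a change of variables gives
\[
\langle\partial_nF,\varphi\rangle=\int\Big(\int\varphi\big(A_z(y,\lambda)\big)\,q(y,\lambda)\,dy\,d\lambda\Big)\,d(\partial_nf)(z).
\]
The summand $\psi\otimes\delta_0$ of $\partial_nf$ contributes exactly $(T_\psi p)\otimes\delta_0$. Let $\zeta$ be the contribution of $\kappa$ restricted to $\abs{z_n}\le\tau$. Then $\norm\zeta=O(\tau)$ by Lemma~\ref{lem:facet}.

For $z\in\supp\kappa$ with $\abs{z_n}>\tau$, the linear map $A_z$ is invertible, and its inverse has operator norm $O(\tau^{-1})$. The image of $q\,dy\,d\lambda$ under $A_z$ has the smooth density $g_z=(q\circ A_z^{-1})/\abs{\det A_z}$. It satisfies $\norm{g_z}_1=O(1)$ and $\norm{\nabla g_z}_1=O(\tau^{-1})\norm{\nabla q}_1=O(\tau^{-2})$. We obtain $g$ by integrating $g_z$ against $\kappa$ over these $z$.
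\end{proof}

The smooth remainder $g$ is too large to be ignored, but we can cancel it with small homothets. This is the step that needs $\int f\ne0$.

\begin{lemma}\label{lem:small}
Let $h$ be smooth with compact support, and let $\rho>0$. There is a measure $m$ on $\supp h\times\{\rho\}$ with $\norm m=O(\rho^{-n}\norm h_1)$ and $\norm{h-T_fm}_1=O(\rho\norm{\nabla h}_1)$.
\end{lemma}

\begin{proof}
Let $m\coloneqq(\rho^n\int f)^{-1}\,h(y)\,dy\otimes\delta_\rho$. Then $T_fm=h*k$ with $k(x)=f(x/\rho)/(\rho^n\int f)$. Since $\int k=1$, we have
\[
\norm{h-h*k}_1\le\norm{\nabla h}_1\int\abs x\abs{k(x)}\,dx=O(\rho\norm{\nabla h}_1).\qedhere
\]
\end{proof}

We now combine the three lemmas.

\begin{proof}[Proof of Proposition~\ref{prop:window}]
For $n=0$, the function $f$ is a nonzero integer. We take $\alpha_0=0$, $W=\R^0$, and $m=\delta_1/f$.

Let $n\ge1$ and assume the proposition in dimension $n-1$. Applying a rigid motion to $f$ merely reparametrizes its homothets, so we may use the coordinates of Lemma~\ref{lem:facet}. Write $\alpha\coloneqq\alpha_{n-1}$. The induction hypothesis, applied to $\psi$ with accuracy $\varepsilon^2$, provides a window $W'\subseteq\R^{n-1}$ of volume at least $\varepsilon^{2\alpha}$. Set
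\[
\tau\coloneqq\varepsilon^{2\alpha+2},\qquad w\coloneqq\tau^{3n+1},\qquad W\coloneqq W'\times[0,w).
\]
Then (i) holds with $\alpha_n\coloneqq2\alpha+(2\alpha+2)(3n+1)$. Note also that $\tau\le\varepsilon^2\vol(W')$.

Let $Q=Q'\times[s,t)$ be a sub-box of $W$, and let $m'$ be the measure provided for $Q'$. Convolve $m'$ with a fixed smooth probability density on $[0,1]^n$, rescaled to $[0,\tau]^n$. The result is a function $p$ as in Lemma~\ref{lem:average}, with $\norm p_1\le3^{n-1}$. Within a bounded range of parameters, changing $(y,\lambda)$ by $O(\tau)$ changes a homothet of a fixed convex polytope in a set of volume $O(\tau)$. Therefore,
\begin{equation}\label{eq:mollified}
\norm{\one_{Q'}-T_\psi p}_1\le\varepsilon^2\vol(W')+O(\tau).
\end{equation}

Let $\ell$ be the length measure on the segment from $se_n$ to $te_n$, so that $\norm\ell\le w$. Convolving the identity of Lemma~\ref{lem:average} with $\ell$ gives
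\begin{equation}\label{eq:difference}
F(\,\cdot-se_n)-F(\,\cdot-te_n)=(T_\psi p)\otimes\one_{[s,t)}+\ell*g+\ell*\zeta .
\end{equation}
The left-hand side is $T_fm_1$ for a measure $m_1$ with $\norm{m_1}\le2\cdot3^{n-1}$. The last term is a function, because all other terms are, and its $L^1$-norm is $O(w\tau)$.

The function $h\coloneqq\ell*g$ satisfies $\norm h_1=O(w)$ and $\norm{\nabla h}_1=O(w\tau^{-2})$. Lemma~\ref{lem:small} with $\rho\coloneqq\tau^3$ yields a measure $m_2$ with
\begin{equation}\label{eq:cancel}
\norm{m_2}=O(w\tau^{-3n})=O(\tau)\qquad\text{and}\qquad\norm{h-T_fm_2}_1=O(w\tau).
\end{equation}

Put $m\coloneqq m_1-m_2$. Both $W$ and the support of $m$ are bounded in terms of $f$ alone, and $\norm m\le2\cdot3^{n-1}+O(\tau)$. By \eqref{eq:mollified}, \eqref{eq:difference}, and \eqref{eq:cancel},
\[
\norm{\one_Q-T_fm}_1\le w\big(\varepsilon^2\vol(W')+O(\tau)\big)=O(\varepsilon^2\vol(W)).
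\]
None of the implied constants depends on $Q$, so (ii) holds for all sufficiently small $\varepsilon$.
\end{proof}

\section{Comparing Cubes and Boxes via Lineality Spaces}\label{sec:cubes}

This section proves Theorem~\ref{thm:cubes}, whose first inequality is trivial. For the second, we must control all boxes, and not just those in one window. Also, an $L^1$-error is no longer harmless, since the measure may be concentrated where the error occurs. Instead, we allow errors that are small multiples of
\[
\beta(\nu)\coloneqq\sup_{Q\in\BOX}\abs{\nu(Q)}.
\]
This number is finite, so such errors can be absorbed at the end. If $\nu$ is a measure on $\Omega$, extended by zero to $\R^n$, then $\beta(\nu)=D(\nu,\BOX)$. The main step is a local statement.

\begin{proposition}\label{prop:local}
For all $n\ge1$ and $\theta,\eta>0$ there are $C>0$ and $\lambda_0\in(0,\theta]$ with the following property. For every measure $\nu$ on $\R^n$ and every nonempty box $Q$ with side lengths at most one,
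\[
\abs{\nu(Q)}\le C\sup_K\abs{\nu(K)}+\eta\,\beta(\nu),
\]
where $K$ ranges over the cubes in $Q+(-\theta,\theta)^n$ with side length in $[\lambda_0,\theta]$.
\end{proposition}

These cubes may leave $\Omega$ when $Q$ is close to its boundary. We first show how the lower bound $\lambda_0$ on their size resolves this difficulty.

\begin{proof}[Proof of Theorem~\ref{thm:cubes}]
Write $\beta\coloneqq\beta(\nu)$ and $\Delta\coloneqq D(\nu,\CUBE)$. Call an interval \emph{$\theta$-inner} if it is contained in $[\theta,1-\theta]$. We prove the following claim by induction on $k=0,\dots,n$.
\begin{quote}
For all $\theta\in(0,1/4]$ and $\eta>0$ there is a $C$, independent of $\nu$, such that $\abs{\nu(Q)}\le C\Delta+\eta\beta$ for every box $Q\subseteq\Omega$ with at most $k$ sides that are not $\theta$-inner.
\end{quote}
For $k=n$ and $\eta=1/2$, the claim gives $\beta\le C\Delta+\beta/2$, which proves the theorem.

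The case $k=0$ follows from Proposition~\ref{prop:local}. Let $k\ge1$. After permuting coordinates, $Q=Q_1\times Q_2$ with $Q_1\subseteq[0,1)^k$ and $Q_2\subseteq[\theta,1-\theta]^{n-k}$. Every interval in $[0,1)$ is a signed sum of two intervals that have $1/2$ as an endpoint. At the cost of a factor $2^k$ in $C$ and $\eta$, we may therefore assume that each side of $Q_1$ has the form $[a,1/2)$ or $[1/2,b)$.

Apply Proposition~\ref{prop:local}, with parameters $\theta/2$ and $\eta/2$, to the measure $\nu'(A)\coloneqq\nu(Q_1\times A)$ on $\R^{n-k}$. Since $\beta(\nu')\le\beta$, we get
\begin{equation}\label{eq:slice}
\abs{\nu(Q)}\le C'\sup_K\abs{\nu(Q_1\times K)}+\eta\beta/2 ,
\end{equation}
where each $K$ is a cube in $[\theta/2,1-\theta/2]^{n-k}$ with side length $\lambda\in[\lambda_0,\theta/2]$. If $k=n$, there is no factor $K$, and we take $C'=1$ and $\lambda=\lambda_0=\theta/2$.

Fix such a $K$. Write a side $[a,1/2)$ of $Q_1$ as $[a,a+\lambda)$ plus or minus the half-open interval between $a+\lambda$ and $1/2$. The latter interval is $\lambda_0$-inner, because $\lambda_0\le a+\lambda\le5/8$. Treat a side $[1/2,b)$ symmetrically, splitting off $[b-\lambda,b)$.

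Expanding the product writes $Q_1\times K$ as a signed sum of $2^k$ boxes in $\Omega$. One of them is a cube of side length $\lambda$. Each of the others has at most $k-1$ sides that are not $\lambda_0$-inner. We bound those by the induction hypothesis with parameters $\lambda_0$ and $\eta/(2^{k+1}C')$. Substituting into \eqref{eq:slice} proves the claim.
\end{proof}

To prove Proposition~\ref{prop:local}, fix $\theta$ and let $U\coloneqq(-\theta,\theta)^n$. We consider averages of translates of $Q$.

\begin{definition}
A measure $\mu$ with compact support in $U$ is \emph{controlled} if, for every $\eta>0$, there are $C>0$ and $\lambda_0\in(0,\theta]$ such that
\[
\Big\lvert\int\nu(Q+y)\,d\mu(y)\Big\rvert\le C\sup_K\abs{\nu(K)}+\eta\,\beta(\nu)
\]
for all $\nu$ and $Q$ as in Proposition~\ref{prop:local}, with $K$ ranging over the same cubes as there.
\end{definition}

The left-hand side equals $\abs{\int(\one_Q*\mu)\,d\nu}$ and never exceeds $\norm\mu\,\beta(\nu)$. This has the following consequence.

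\begin{observation}\label{obs:closed}
Among the measures with compact support in $U$, the controlled ones form a linear subspace that is closed in the total variation norm.
\end{observation}

Controlled measures arise by exchanging the roles of a box and a cube. For $I\subseteq[n]$, let $V_I\coloneqq\{v\in\{0,1\}^n\mid v_i=0\text{ for all }i\in I\}$. Let $u_\lambda$ be the uniform probability measure on $\{\sum_{i\in I}t_ie_i\mid0\le t_i\le\lambda\}$. Given $v^*\in V_I$, define
\[
K_\lambda\coloneqq\lambda\big([0,1)^n-v^*\big)
\qquad\text{and}\qquad
\omega_\lambda\coloneqq\sum_{v\in V_I}(-1)^{v_1+\dots+v_n}\,\delta_{\lambda(v-v^*)}*u_\lambda .
\]
Thus $\omega_\lambda$ is an alternating sum over the faces of $K_\lambda$ spanned by the directions in $I$.

\begin{lemma}\label{lem:exchange}
For every nonempty box $Q$ with side lengths at most one, there is a measure $s_Q$ on the closure of $Q$ such that $\norm{s_Q}\le2^n$ and, at every point of $\R^n$,
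\[
\one_Q*\omega_\lambda=\lambda^{-\abs I}\,\one_{K_\lambda}*s_Q\qquad\text{for all }\lambda>0.
\]
\end{lemma}

\begin{proof}
Write $Q=\prod_i[a_i,b_i)$ and $K_\lambda=\prod_i[c_i,d_i)$. Let $s_Q$ be the product measure whose $i$-th factor is the length measure on $[a_i,b_i)$ if $i\in I$, and $\delta_{a_i}-\delta_{b_i}$ otherwise. Both sides of the identity factor over the coordinates. For $i\in I$, both factors equal the continuous function $\lambda^{-1}\one_{[a_i,b_i)}*\one_{[c_i,d_i)}$. For $i\notin I$, both equal $(\delta_{a_i}-\delta_{b_i})*(\delta_{c_i}-\delta_{d_i})*\one_{[0,\infty)}$ everywhere.
\end{proof}

Suppose that $\mu$ has a density on a linear subspace $L$. Then short translations along $L$ hardly change $\mu$, so $L$ acts as an approximate lineality space. We look for a face of the cube such that moving to any parallel face leads out of $L$.

\begin{lemma}\label{lem:vertex}
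Let $L\subseteq\R^n$ be a linear subspace and let $I\coloneqq\{i\in[n]\mid e_i\in L\}$. There is a $v^*\in V_I$ such that $v-v^*\notin L$ for all $v\in V_I\setminus\{v^*\}$.
\end{lemma}

\begin{proof}
For each $j\notin I$, the equation $\xi_j=0$ defines a proper subspace of $L^\perp$. Hence some $\xi\in L^\perp$ has $\xi_j\ne0$ for all $j\notin I$. The function $v\mapsto\xi^Tv$ then has a unique maximizer $v^*$ on $V_I$, and $\xi^T(v-v^*)\ne0$ for every other $v\in V_I$.
\end{proof}

\begin{lemma}\label{lem:lineality}
Let $L\subseteq\R^n$ be a linear subspace. If a measure $\mu$ has compact support in $U\cap L$ and is absolutely continuous with respect to volume on $L$, then $\mu$ is controlled.
\end{lemma}

\begin{proof}
We use downward induction on $\dim L$. Choose $I$ and $v^*$ as in Lemma~\ref{lem:vertex}. Let $r>0$ be so small that $2r\le\min\{\theta,1\}$ and $\supp\mu+[-2r,2r]^n\subseteq U$, and put
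\[
\mu_r\coloneqq\frac1r\int_r^{2r}\mu*\omega_\lambda\,d\lambda .
\]
By Lemma~\ref{lem:exchange}, the function $\one_Q*\mu_r$ is, at every point, a signed average of indicator functions of cubes, with total weight at most $2^nr^{-n}\norm\mu$. These cubes lie in $Q+U$ and have side lengths in $[r,2r]$. So $\mu_r$ is controlled.

Let $\sigma_{v,r}$ be the distribution of $\lambda(v-v^*)$ for $\lambda$ uniform in $[r,2r]$. In particular, $\sigma_{v^*,r}=\delta_0$. The measure $u_\lambda$ is supported in $L$, and translation is continuous in $L^1(L)$. Hence $\norm{\mu*u_\lambda-\mu}\to0$ as $\lambda\to0$, which implies
\begin{equation}\label{eq:limit}
\Big\lVert\,\mu_r-\sum_{v\in V_I}(-1)^{v_1+\dots+v_n}\,\mu*\sigma_{v,r}\Big\rVert\longrightarrow0\qquad\text{as }r\to0 .
\end{equation}

The summand for $v=v^*$ is $\pm\mu$. If $L=\R^n$, it is the only summand. Otherwise, consider $v\ne v^*$. Since $v-v^*\notin L$, the measure $\mu*\sigma_{v,r}$ is absolutely continuous on the strictly larger subspace $L+\R(v-v^*)$. It has compact support in $U$, so it is controlled by the induction hypothesis.

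In both cases, \eqref{eq:limit} exhibits $\mu$ as a limit of linear combinations of controlled measures. Observation~\ref{obs:closed} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Lemma~\ref{lem:lineality} with $L=\{0\}$ shows that $\delta_0$ is controlled. This is the assertion of the proposition.
\end{proof}

\section{Future Research}\label{sec:future}

The most natural next step is to extend Theorem~\ref{thm:polytopes} from polytopes to arbitrary convex bodies. Our proof does not cover them, because it needs a chain of flat faces. Already in the plane, such an extension would improve Beck's general bound from $(\log N)^{1/2}$ to $\log N$. The difficult bodies appear to be those that resemble a different polygon at each scale.

We also do not know whether the converse of Theorem~\ref{thm:polytopes} holds for $n\ge3$, that is, whether $D(N,\Hom(B))=O(D(N,\BOX))$ for every polytope $B$.

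Further questions include:
\begin{itemize}
\item finding the growth of the best constant $C_n$ in Theorem~\ref{thm:cubes}, for which our limiting argument gives no explicit value;
\item deciding for which convex polytopes $B$ the homothets control, for each individual measure, all polytopes with the same normal fan;
\item deciding whether every box in $\Omega$ is an integer combination of boundedly many cubes in $\Omega$, which would give a finite counterpart of Theorem~\ref{thm:cubes}.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Barvinok} A.~Barvinok. \emph{Integer Points in Polyhedra}. European Mathematical Society, 2008.

\bibitem{Beck} J.~Beck. Irregularities of distribution II. \emph{Proc. London Math. Soc.}, 56:1--50, 1988.

\bibitem{BC} J.~Beck and W.~W.~L. Chen. \emph{Irregularities of Distribution}. Cambridge University Press, 1987.

\bibitem{BLV} D.~Bilyk, M.~T. Lacey, and A.~Vagharshakyan. On the small ball inequality in all dimensions. \emph{J. Funct. Anal.}, 254:2470--2502, 2008.

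\bibitem{BT} L.~Brandolini and G.~Travaglini. Irregularities of distribution and geometry of planar convex sets. \emph{Adv. Math.}, 396, 2022.

\bibitem{Brunck} F.~Brunck, C.~Hertrich, K.~Rue\ss, J.~Stade, and A.~Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

\bibitem{CT} W.~W.~L. Chen and G.~Travaglini. Discrepancy with respect to convex polygons. \emph{J. Complexity}, 23:662--672, 2007.

\bibitem{Drmota} M.~Drmota. Irregularities of distributions with respect to polytopes. \emph{Mathematika}, 43:108--119, 1996.

\bibitem{HBDS} C.~Hertrich, A.~Basu, M.~Di~Summa, and M.~Skutella. Towards lower bounds on the depth of ReLU neural networks. \emph{SIAM J. Discrete Math.}, 37:997--1029, 2023.

\bibitem{KPS} C.~Koutschan, A.~Ponomarchuk, and J.~Schicho. Representing piecewise-linear functions by functions with minimal arity. arXiv:2406.02421, 2024.

\bibitem{LL} N.~Lev and B.~Liu. Multi-tiling and equidecomposability of polytopes by lattice translates. \emph{Bull. London Math. Soc.}, 51, 2019.

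\bibitem{Mat} J.~Matou\v sek. \emph{Geometric Discrepancy: An Illustrated Guide}. Springer, 1999.

\bibitem{MNT} J.~Matou\v sek, A.~Nikolov, and K.~Talwar. Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}, 2020(3):751--780, 2020.

\bibitem{Nikolov} A.~Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. \emph{Mathematika}, 63:1091--1113, 2017.

\bibitem{Roth} K.~F. Roth. On irregularities of distribution. \emph{Mathematika}, 1:73--79, 1954.

\bibitem{Ruzsa} I.~Z. Ruzsa. The discrepancy of rectangles and squares. \emph{Grazer Math. Ber.}, 318:135--140, 1993.

\bibitem{Schmidt} W.~M. Schmidt. Irregularities of distribution VII. \emph{Acta Arith.}, 21:45--50, 1972.

\end{thebibliography}

\end{document}
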